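\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetAlFnt{\small}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\MEB}{\mathsf{MEB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}
\title{Tight Space Bounds for Minimum Enclosing Ball Coresets\\ over Sliding Windows and Expiring Streams}
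\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $\mu$-\emph{coreset} for the minimum enclosing ball (MEB) of a point set is a subset whose MEB, expanded by the factor $\mu$, covers the whole set. Wang, Li, and Tan (KDD 2019) maintain a $(9.66+\eps)$-coreset over a sliding window with $O(\eps^{-3}\log^2\theta)$ points, where $\theta$ is the spread of the stream. In high dimensions, ratios below $\sqrt2$ are out of reach even when no point expires. This paper determines the cost of approaching that limit. We give a deterministic algorithm that maintains a $(\sqrt2+\eps)$-coreset with $2^{O(1/\sqrt\eps)}\log\theta$ points, for every dimension and window size. We also prove that every algorithm, even a randomized one, needs as much memory as $2^{\Omega(1/\sqrt\eps)}\log\theta$ points occupy. For comparison, the recent optimal-ratio algorithm for enclosing balls over sliding windows stores $(1/\eps)^{O(1/\eps)}\log\theta$ points. Our upper bound continues to hold when points expire in an arbitrary order, and it extends to farthest neighbors, diameter, outliers, and kernels. Under arbitrary expirations, the best previous ratio for enclosing balls and for diameter was $1+\sqrt3+\eps$.
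\end{abstract}

\section{Introduction}\label{sec:intro}

A coreset replaces a large point set by a few of its members while approximately preserving a quantity of interest. For the minimum enclosing ball (MEB), a subset $S\subseteq P$ is a $\mu$-coreset if expanding $\MEB(S)$ about its center by the factor $\mu$ covers $P$. Every point set has a $(1+\eps)$-coreset of size $O(1/\eps)$ in any dimension~\cite{BC08}, a fact that underlies fast kernel methods~\cite{TKC05}. In one pass over a high-dimensional stream the best possible ratio is $\sqrt2$, and $\sqrt2+\eps$ is attainable with $\mathrm{poly}(1/\eps)$ points~\cite{AS15,HMV25}.

A sliding window is harder, because the points that justified discarding a point $\vp$ may expire before $\vp$ does. Wang, Li, and Tan~\cite{WLT19} initiated the study of MEB coresets in this model. Their algorithm SWMEB has ratio $\sqrt2+\eps$, but its space grows as the square root of the window size $N$. Their main algorithm, SWMEB+, uses space independent of $N$ and has ratio $9.66+\eps$. Later work concentrated on reporting an enclosing ball, whose center need not be that of a coreset. It culminated in the optimal ratio $2/\sqrt e+\eps$ of Giliberti, Hajiaghayi, and Monemizadeh~\cite{GHM26}, with space exponential in $\eps^{-1}\log\eps^{-1}$. When points may expire in any order, the best known ratio is $1+\sqrt3+\eps$~\cite{BCH25}. These results, collected in Table~\ref{tbl:results}, leave open how much space a near-optimal coreset needs and whether the order of expiration matters.

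\textbf{Our Results.} We answer both questions. Let $m$ be the dimension and $\theta$ the ratio of the largest to the smallest nonzero distance in the stream.
\begin{itemize}
\item In Section~\ref{sec:split}, we design the building block SPLIT. With $2^{O(1/\beta)}$ stored vectors, it places each discarded vector in a cap at distance $\Omega(\beta)$ from the origin, or certifies it to accuracy $O(\beta^2)$ by vectors that arrived later. This gap between cost and accuracy is the source of the exponent $1/\sqrt\eps$.
\item In Section~\ref{sec:slice}, we arrange instances of SPLIT in trees of depth $O(\log\frac1\eps)$. Along each path, the exponents of their costs are dominated by a geometric series. The resulting algorithm, SLICE, handles one distance scale of a sliding window.
\item In Section~\ref{sec:plus}, we prove our main result, Theorem~\ref{thm:main}. The deterministic algorithm SLICE+ maintains a $(\sqrt2+\eps)$-coreset with $2^{O(1/\sqrt\eps)}\log\theta$ points and $2^{O(1/\sqrt\eps)}m\log\theta$ worst-case update time. It allows arbitrary expiration times, does not need to know $\theta$, and preserves the farthest distance from \emph{every} query point within the same factor. Sections~\ref{sec:kernel} and~\ref{sec:discussion} treat kernels, diameter, and outliers.
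\item In Section~\ref{sec:lower}, we show that the exponent $1/\sqrt\eps$ and the factor $\log\theta$ are simultaneously necessary, already for count-based windows and randomized algorithms (Theorem~\ref{thm:lower}).
\end{itemize}
For fixed $\eps$, this lowers the ratio of SWMEB+ from $9.66+\eps$ to $\sqrt2+\eps$ and saves a factor $\log\theta$ in space and time. The constants in our exponent are large, and we make no claim about practical performance.

\begin{table}[t]
\centering\small
\caption{Algorithms for expiring points in high dimensions. A $\mu$-coreset yields a $\mu$-approximate enclosing ball.}\label{tbl:results}
\begin{tabular}{l|llll}
\hline
Reference & Output & Expirations & Ratio & Stored points\\
\hline
SWMEB~\cite{WLT19} & coreset & window & $\sqrt2+\eps$ & $\mathrm{poly}(1/\eps)\sqrt N\log\theta$\\
SWMEB+~\cite{WLT19} & coreset & window & $9.66+\eps$ & $O(\eps^{-3}\log^2\theta)$\\
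Kim~\cite{Kim20} & ball & window & $3+\eps$ & $O(\eps^{-1}\log\theta)$\\
Blank et al.~\cite{BCH25} & ball & arbitrary & $1+\sqrt3+\eps$ & $O(\eps^{-1}\log\theta)$\\
Giliberti et al.~\cite{GHM26} & ball & window & $2/\sqrt e+\eps$ & $(1/\eps)^{O(1/\eps)}\log\theta$\\
\hline
Theorem~\ref{thm:main} & coreset & arbitrary & $\sqrt2+\eps$ & $2^{O(1/\sqrt\eps)}\log\theta$\\
Theorem~\ref{thm:lower} (lower bound) & coreset & window & $\sqrt2+\eps$ & $2^{\Omega(1/\sqrt\eps)}\log\theta$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries and Related Work}\label{sec:prelim}

\textbf{Coresets for MEB.} We write $B(\vc,r)$ for the closed Euclidean ball in $\mathbb R^m$ with center $\vc$ and radius $r$. The smallest ball containing a finite set $S$ is $\MEB(S)=B(\vc^*(S),r^*(S))$, and its center lies in the convex hull of $S$. A subset $S\subseteq P$ is a \emph{$\mu$-coreset} of $P$ if $P\subseteq B(\vc^*(S),\mu\, r^*(S))$. We call it a \emph{strong} $\mu$-coreset if
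\[
\max_{\vp\in P}\|\vx-\vp\|\le\mu\max_{\vq\in S}\|\vx-\vq\|\qquad\text{for all }\vx\in\mathbb R^m .
\]
The choice $\vx=\vc^*(S)$ shows that a strong $\mu$-coreset is a $\mu$-coreset.

We use two elementary facts. If a distribution $\nu$ has mean $\vc(\nu)$ and variance $\mathrm{Var}(\nu)=\E_{\vq\sim\nu}\|\vq-\vc(\nu)\|^2$, then
\begin{equation}\label{eq:var}
\E_{\vq\sim\nu}\|\vx-\vq\|^2=\|\vx-\vc(\nu)\|^2+\mathrm{Var}(\nu).
\end{equation}
If $\vv$ is the shortest vector of a compact convex set and $\vy$ belongs to that set, then
\begin{equation}\label{eq:minnorm}
\ip{\vy}{\vv}\ge\|\vv\|^2,\qquad\text{and hence}\qquad\|\vy-\vv\|^2\le\|\vy\|^2-\|\vv\|^2 .
\end{equation}

\textbf{Sliding Windows and Expirations.} Points $\vp_1,\vp_2,\ldots$ arrive one at a time, and repeated locations count as different points. In the \emph{expiration model}~\cite{BCH25}, each point comes with a deadline $e(\vp_i)$, and the active set at time $t$ is $W_t=\{\vp_i:i\le t<e(\vp_i)\}$. A count-based sliding window of size $N$~\cite{DGIM02} is the case $e(\vp_i)=i+N$. Let $d_{\max}$ and $d_{\min}$ be the largest and smallest nonzero distances among the points seen so far, and let $\theta=\max\{2,d_{\max}/d_{\min}\}$. Upper bounds are stated for the real RAM, where a point takes $O(m)$ words. The lower bound counts bits.

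\textbf{Related Work.} For append-only streams of $n$ points, Agarwal and Sharathkumar~\cite{AS15} maintain $(\sqrt2+\eps)$-coresets, and they show that any ratio below $\sqrt2(1-2m^{-1/3})$ needs $\Omega(\min\{n,\exp(m^{1/3})\})$ space. Halld\'orsson, Matsakis, and Vesel\'y~\cite{HMV25} reduce the space of the algorithm to $O(\eps^{-2}\log\frac1\eps)$ points. Theorem~\ref{thm:lower} therefore separates sliding windows from append-only streams exponentially. In general metrics, Cohen-Addad, Schwiegelshohn, and Sohler~\cite{CSS16} approximate the diameter of a window within $3+\eps$. Blank et al.~\cite{BCH25} extend this to arbitrary expirations and obtain $1+\sqrt3+\eps$ for Euclidean diameter and enclosing balls.

The closest work is that of Giliberti et al.~\cite{GHM26}. They divide the stream into a hierarchy of depth $O(1/\eps)$, and they cover the window by the balls of a forward scan whose support has not expired. Their theorem concerns enclosing balls, and we do not improve their ratio for that problem. Covers of this kind also lead to coresets of ratio close to $\sqrt2$, by the argument of~\cite{AS15}. For sliding windows, our contribution is thus the exponent $1/\sqrt\eps$ and its optimality. For arbitrary expirations, the ratio itself is new.

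Several of our tools have earlier origins. Running an append-only procedure from many starting times and pruning those times is the scheme of smooth histograms~\cite{BO07} and of~\cite{WLT19,GHM26}. Our scans make Frank--Wolfe steps~\cite{Cla10}. Lemma~\ref{lm:predict} is in the spirit of selective prediction~\cite{Dru13,QV19}, and its proof is an almost-orthogonality estimate of the kind used in harmonic analysis~\cite{Ste93}. Blank et al.~\cite{BCH25} already divide a stream into substreams that expire in order, at a loss in the ratio; our division loses only $\eps$. A cache of two points is used to start new scales in~\cite{GHM26} as well. Our lower bound hides a point among nearly orthogonal ones, as in~\cite{AS15}. It also uses a tree with orthogonal edge directions, a device that appears in the ratio lower bound of~\cite{GHM26}.

\section{Our Algorithms}\label{sec:algorithms}

Our goal is to store, for every point $\vp$ and query $\vx$, a point that lives at least as long as $\vp$ and is at distance about $\|\vx-\vp\|/\sqrt2$ or more from $\vx$. Suppose that $\vp$ and some later points lie on a sphere around the origin, and that the later points have mean zero. Their average squared distance from $\vx$ is then $\|\vx\|^2+\|\vp\|^2\ge\frac12\|\vx-\vp\|^2$, which is what we want. If instead the points cannot be averaged to a short vector, they lie in a few caps, and we recurse into the caps. To keep this recursion shallow, we accept a mean of length about $\sqrt\eps$, provided that its inner product with $\vp$ is at least $-O(\eps)$. SPLIT finds such means, SLICE carries out the recursion, and SLICE+ deals with deadlines and scales.

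\subsection{The SPLIT Algorithm}\label{sec:split}

SPLIT has a parameter $\beta\in\{\frac12,\frac14,\ldots\}$ and reads vectors $\vy_1,\vy_2,\ldots$ of norm at most $1$. Put
\[
\eta=\beta^4,\qquad M=4/\eta^2,\qquad \ell=28/\beta,\qquad n=2^{\ell+3}M .
\]
The stream is partitioned into at most $2n$ consecutive \emph{segments}, all of which are \emph{complete} except possibly the last. Each segment owns a \emph{scan}, which starts at the first vector of the segment and keeps running after the segment ends. A scan has a current value $\vw$. It also has a \emph{log} that holds its first vector and, for each of its moves, the time, the vector used, and the new value. A segment that was formed by a merge also owns a \emph{certificate}, which is a convex combination of input vectors.

A vector is \emph{retained} while it is the last vector of a segment, appears in a log, or appears in a certificate. All other vectors are discarded for good. Algorithm~\ref{alg:split} handles an arrival in four phases.

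\begin{algorithm}[t]
\caption{SPLIT: processing $\vy_t$}\label{alg:split}
\lIf{all segments are complete}{start a segment, and a scan with value $\vy_t$}
append $\vy_t$ to the last segment\;
\ForEach{scan, with starting time $a$ and value $\vw$}{
  \While{some retained $\vy_s$ with $s\ge a$ has $\ip{\vy_s}{\vw}<\|\vw\|^2-\eta$}{
    $\vw\gets\vw+\frac\eta4(\vy_s-\vw)$, and log this move\;
  }
}
let $\vw$ be the value of the scan of the last segment\;
\eIf{$\|\vw\|>\beta$}{
  assign $\vy_t$ to this segment's cap with direction $\vw/\|\vw\|$, opening it if it is new\;
}{
  declare the last segment complete\;
}
\If{there are $2n$ complete segments}{
  find a good block $j$ and merge its two segments, keeping only the first scan\;
  close the caps of both segments and replace their certificates, if any, by $\vb_j$\;
}
\end{algorithm}

\begin{itemize}
\item \textbf{Phase 1 (append).} The new vector joins the last segment or starts a new one.
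\item \textbf{Phase 2 (update).} Each scan moves until its value $\vw$ satisfies
\begin{equation}\label{eq:scan}
\ip{\vy_s}{\vw}\ge\|\vw\|^2-\eta
\end{equation}
for every retained $\vy_s$ that has arrived since the scan started. This includes $\vy_t$.
\item \textbf{Phase 3 (assign).} If the newest scan still has a long value, $\vy_t$ is assigned to a \emph{cap}. A cap is recorded by its unit direction only. Otherwise the segment is complete.
\item \textbf{Phase 4 (merge).} When $2n$ segments are complete, we group them into $n$ consecutive pairs, called \emph{blocks}, and merge one pair.
\end{itemize}

It remains to say which block is merged. The scan of a block is that of its first segment. For $i\le j$, let $\vw[i,j]$ be the value that the scan of block $i$ had at the end of block $j$; it can be read from the log. Let $\Lambda=\{M,2M,4M,\ldots,2^{\ell-1}M\}$. For $D\in\Lambda$ and each integer $L$ with $D\le L<2D$, put $\omega_L=1/(\ell D)$ and $h_L=2D$. The weights $\omega_L$ sum to $1$, and $L<h_L\le n/8$. For $n/8\le j\le 7n/8$, define a past and a future average
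\[
\va_j=\sum_L\omega_L\,\vw[j-L,\,j],\qquad \vb_j=\sum_L\omega_L\,\vw[j+h_L-L,\;j+h_L].
\]
Let $\chi_j$ be the total weight $\omega_L$ of those $L$ for which the scan of block $j-L$ moved during block $j$. Block $j$ is \emph{good} if $\|\va_j-\vb_j\|\le3\beta^2$ and $\chi_j\le\beta$. The vectors of block $j$ were tested against the past scans when they arrived. In a good block, these tests carry over to $\vb_j$, which was not known at that time.

\textbf{Theoretical Analysis.} The main task is to show that a good block exists. We begin with an exact version of the scans.

\begin{lemma}\label{lm:predict}
Let $K_1,\ldots,K_n$ be finite sets of vectors, indexed modulo $n$, each having a vector of norm at most $\beta$ in its convex hull. For integers $i\le j$, let $\vv[i,j]$ be the shortest vector in the convex hull of $K_i\cup\cdots\cup K_j$. Then
\[
\frac1n\sum_{j=1}^n\Big\|\sum_L\omega_L\big(\vv[j-L,j]-\vv[j+h_L-L,j+h_L]\big)\Big\|^2\le\frac{171\beta^2}{\ell^2}.
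\]
\end{lemma}
\begin{proof}
We work with functions $X:\mathbb Z_n\to\mathbb R^m$ under the inner product $\frac1n\sum_j\ip{X(j)}{X'(j)}$. The shift $(TX)(j)=X(j+1)$ is unitary. For $L\ge0$, let $X_L(j)=\vv[j-L,j]$ and $\Phi(L)=\|X_L\|^2$. The function $\Phi$ is nonincreasing, with values in $[0,\beta^2]$.

For $h\ge1$, the intervals $[j-L,j]$ and $[j+h-L,j+h]$ both lie in $[j-L,j+h]$. By~\eqref{eq:minnorm}, each of $X_L$ and $T^hX_L$ has squared distance at most $\Phi(L)-\Phi(L+h)$ from $T^hX_{L+h}$. Hence $\|(I-T^h)X_L\|^2\le4(\Phi(L)-\Phi(L+h))$. For $Y_D=\frac1D\sum_{L=D}^{2D-1}X_L$, convexity gives
\begin{equation}\label{eq:smooth}
\|(I-T^h)Y_D\|^2\le\frac4D\sum_{L=D}^{2D-1}\big(\Phi(L)-\Phi(L+h)\big)\le4\min\Big\{1,\frac hD\Big\}\big(\Phi(D)-\Phi(2D+h)\big),
\end{equation}
because each decrement $\Phi(i)-\Phi(i+1)$ contributes to at most $\min\{D,h\}$ terms of the sum.

Let $Z_D=(I-T^{2D})Y_D$. The quantity to be bounded is $\ell^{-2}\|\sum_{D\in\Lambda}Z_D\|^2$. Take $D'=2^kD$ with $k\ge0$. Powers of $T$ commute, so we may exchange the two shifts and then apply~\eqref{eq:smooth} to each factor:
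\begin{align*}
\ip{Z_D}{Z_{D'}}&=\big\langle(I-T^{-2D'})Y_D,\ (I-T^{-2D})Y_{D'}\big\rangle\\
&\le\|(I-T^{2D'})Y_D\|\cdot\|(I-T^{2D})Y_{D'}\|
\le\sqrt{32}\;2^{-k/2}\big(\Phi(D)-\Phi(2^{k+2}D)\big).
\end{align*}
For fixed $k$, the sum of $\Phi(D)-\Phi(2^{k+2}D)$ over $D\in\Lambda$ telescopes to at most $(k+2)\beta^2$. Therefore
\[
\Big\|\sum_{D\in\Lambda}Z_D\Big\|^2\le2\sqrt{32}\,\beta^2\sum_{k\ge0}(k+2)2^{-k/2}<171\beta^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:good}
Every scan makes at most $M$ moves in total, and each move shortens its value. Whenever $2n$ segments are complete, some block is good.
\end{lemma}
\begin{proof}
A move toward $\vy$ changes $\|\vw\|^2$ by $\frac\eta2\ip{\vw}{\vy-\vw}+\frac{\eta^2}{16}\|\vy-\vw\|^2<-\frac{\eta^2}2+\frac{\eta^2}4=-\frac1M$. This proves the first claim. The scan of a complete segment had norm at most $\beta$ by the end of that segment, so $\|\vw[i,j]\|\le\beta$ for all $i\le j$.

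Let $K_i$ be the set of currently retained vectors of block $i$. Logged vectors are retained, so $\vw[i,j]$ lies in the convex hull of $K_i\cup\cdots\cup K_j$. In particular Lemma~\ref{lm:predict} applies. Fix $1\le i\le j\le n$ and write $\vw=\vw[i,j]$ and $\vv=\vv[i,j]$. Every vector of $K_i\cup\cdots\cup K_j$ was also retained at the end of block $j$, so it satisfies~\eqref{eq:scan}, and hence $\ip{\vv}{\vw}\ge\|\vw\|^2-\eta$. By~\eqref{eq:minnorm}, $\ip{\vv}{\vw}\ge\|\vv\|^2$. Adding the two inequalities gives
\begin{equation}\label{eq:close}
\|\vw[i,j]-\vv[i,j]\|\le\sqrt\eta=\beta^2 .
\end{equation}

We now exclude three sets of indices $j$. Fewer than $n/4$ lie outside $[n/8,7n/8]$. Since $171\beta^2/\ell^2<\beta^4/4$, the inner sum in Lemma~\ref{lm:predict} has norm above $\beta^2$ for fewer than $n/4$ indices. Finally, each of the $n$ scans moves in at most $M$ blocks and every weight is at most $1/(\ell M)$. Thus $\sum_j\chi_j\le n/\ell$, and $\chi_j>\beta$ for at most $n/28$ indices. Some index remains, and it is good by~\eqref{eq:close}.
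\end{proof}

\begin{theorem}\label{thm:split}
SPLIT has $2^{O(1/\beta)}$ retained vectors and open caps, and it uses $2^{O(1/\beta)}m$ words and time per arrival. After each update, every vector $\vy$ read so far satisfies at least one of the following.
\begin{itemize}
\item[(a)] $\vy$ is retained.
\item[(b)] On arrival, $\vy$ was assigned to a cap that is still open, with direction $\vu$ and $\ip{\vy}{\vu}\ge\frac34\beta$.
\item[(c)] Some convex combination $\vb$ of retained vectors that arrived after $\vy$ has $\|\vb\|\le\beta$ and $\ip{\vy}{\vb}\ge-5\beta^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Each of the at most $2n$ segments has at most $M+1$ logged vectors and caps. Its certificate involves at most $n(M+1)$ vectors. Thus space and time are $m$ times a polynomial in $n=2^{O(1/\beta)}$.

Suppose that the segment of $\vy$ has never been merged. If $\vy$ completed the segment, then (a) holds. Otherwise $\vy$ was assigned to a cap that is still open, and~\eqref{eq:scan} gives $\ip{\vy}{\vu}\ge\|\vw\|-\eta/\|\vw\|\ge\beta-\beta^3\ge\frac34\beta$.

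In the remaining case, consider the latest merge that involved $\vy$, say of block $j$. If the scan of block $j-L$ did not move during block $j$, then its value was $\vw[j-L,j]$ when $\vy$ arrived, so $\ip{\vy}{\vw[j-L,j]}\ge-\eta$. If it did move, this inner product is still at least $-\beta$. Hence $\ip{\vy}{\va_j}\ge-\eta-\chi_j\beta\ge-2\beta^2$, and so $\ip{\vy}{\vb_j}\ge-5\beta^2$. Also $\|\vb_j\|\le\beta$. Since $h_L>L$, the vectors that form $\vb_j$ arrived after block $j$. They are still retained in the certificate, so (c) holds.
\end{proof}

\subsection{The SLICE Algorithm}\label{sec:slice}

SLICE has a parameter $\delta\in(0,\frac1{32}]$. We say that a set $G$ \emph{guards} a point $\vp$ if
\[
\|\vx-\vp\|^2\le2\max_{\vq\in G}\|\vx-\vq\|^2+\delta\qquad\text{for all }\vx\in B(\vp,\tfrac12).
\]
The aim is to guard each point by stored points that arrived no earlier. Let $\beta_0$ be the largest power of two with $32\beta_0^2\le\delta$, and put
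\[
\mathcal B=\{\tfrac12,\tfrac14,\ldots,\beta_0\},\qquad H=512\,|\mathcal B|,\qquad\xi=\beta_0^2/H .
\]

We cut the stream into \emph{runs}. A point starts a new run if it is at distance more than $1$ from the first point of the current run. Only the last two runs are kept. Inside a run we take its first point as the origin, so all its points have norm at most $1$.

Each run has a forest, with one root for each value of $\lfloor\|\vp\|^2/\xi\rfloor$. A node at depth $s$ has a \emph{history} $(\beta_1,\vu_1),\ldots,(\beta_s,\vu_s)$, where $\beta_i\in\mathcal B$ and the $\vu_i$ are orthonormal. Let $\Pi$ denote the orthogonal projection onto their span. The node runs one SPLIT instance for each $\beta\in\mathcal B$ that occurs \emph{fewer than $512$ times} in its history. These instances read the residuals $\vp-\Pi\vp$ of the points that reach the node. Their caps are cut into slices of width $\xi$, and the slices are the children of the node. A cap direction is a linear combination of residuals, so it is orthogonal to $\vu_1,\ldots,\vu_s$, as required.

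A new point is sent to its root and routed by Algorithm~\ref{alg:slice}. It may reach many nodes, and nodes are created on first use. SLICE stores the first points of its two runs, together with every point whose residual is retained by some instance.

\begin{algorithm}[t]
\caption{SLICE: a node with projection $\Pi$ receives $\vp$}\label{alg:slice}
\ForEach{SPLIT instance of the node, with parameter $\beta$}{
  give $\vp-\Pi\vp$ to the instance\;
  \If{it is assigned to a cap, with direction $\vu$}{
    send $\vp$ to the child indexed by this cap and $\lfloor\ip{\vp}{\vu}/\xi\rfloor$, whose history is that of the node followed by $(\beta,\vu)$\;
  }
  delete the subtrees of all caps that the instance has closed\;
}
\end{algorithm}

\textbf{Theoretical Analysis.} The limit of $512$ uses per parameter keeps the forest small. We then show that this limit never obstructs a query.

\begin{lemma}\label{lm:size}
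SLICE stores $2^{O(1/\sqrt\delta)}$ points and uses $2^{O(1/\sqrt\delta)}m$ words and time per arrival.
\end{lemma}
\begin{proof}
Every history has length $s\le H$ and satisfies $\sum_i1/\beta_i\le512\sum_{\beta\in\mathcal B}1/\beta\le1024/\beta_0$. By Theorem~\ref{thm:split}, an instance with parameter $\beta$ has at most $2^{C/\beta}$ open caps, for an absolute constant $C$. There are at most $3/\xi$ roots and at most $3/\xi$ children per cap. So at most $(3/\xi)^{H+1}2^{1024C/\beta_0}$ nodes of a run share a given sequence $\beta_1,\ldots,\beta_s$, and there are at most $(|\mathcal B|+1)^H$ such sequences. As $H=O(\log\frac1\delta)$, the number of nodes is $2^{O(1/\sqrt\delta+\log^2(1/\delta))}=2^{O(1/\sqrt\delta)}$. Each node has at most $|\mathcal B|$ instances, all with $\beta\ge\beta_0$, and Theorem~\ref{thm:split} bounds their cost.
\end{proof}

\begin{theorem}\label{thm:slice}
After each update, every point $\vp$ read by SLICE is guarded by the stored points that arrived no earlier than $\vp$.
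\end{theorem}
\begin{proof}
Fix $\vx\in B(\vp,\frac12)$. Suppose first that $\vp$ precedes the last two runs. Their first points arrived after $\vp$ and are more than $1$ apart, so one of them is farther from $\vx$ than $\vp$ is.

Otherwise, use the coordinates of the run of $\vp$, so that $\|\vp\|\le1$ and $\|\vx\|\le\frac32$. Let $\vo=(\vx+\vp)/2$. We walk down from the root of $\vp$ through existing nodes that have received $\vp$. At a node with projection $\Pi$, put
\[
\vc=\Pi\vp,\qquad d=\|\vo-\vc\|\le\|\vo-\vp\|+\|\vp-\vc\|<4 ,
\]
and choose the smallest $\beta\in\mathcal B$ with $d<8\beta$. Then
\begin{equation}\label{eq:choice}
\beta=\beta_0\quad\text{or}\quad d\ge4\beta .
\end{equation}
We apply Theorem~\ref{thm:split} to the vector $\vp-\vc$ in the instance with parameter $\beta$. In case (b) we move to the child to which that instance sent $\vp$. In the other cases we stop.

\emph{The instance exists.} Each earlier step of the walk added a pair $(\beta_i,\vu_i)$ with $\ip{\vp}{\vu_i}^2\ge(\frac34\beta_i)^2\ge\beta_i^2/2$. Suppose that $\beta$ already occurs $512$ times in the history. Let $\vc'$ be the projection of $\vp$ at the node where the walk first chose $\beta$. The difference $\vc-\vc'$ is the sum of the orthogonal vectors $\ip{\vp}{\vu_i}\vu_i$ added from that node on. Hence $\|\vc-\vc'\|^2\ge512\cdot\beta^2/2=(16\beta)^2$. This is impossible, because $\vc$ and $\vc'$ are both at distance less than $8\beta$ from $\vo$.

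\emph{The last node supplies a guard.} The depth is at most $H$, so the walk stops. In case (a), $\vp$ itself is stored. In case (c), there is a random stored point $\vq$, received by this node after $\vp$, such that $\vb=\E(\vq-\Pi\vq)$ satisfies $\|\vb\|\le\beta$ and $\ip{\vp-\vc}{\vb}\ge-5\beta^2$. Since $\vp$ and $\vq$ reached the same node, $\|\vq\|^2\ge\|\vp\|^2-\xi$ and $\|\Pi\vq-\vc\|\le\sqrt H\xi$. Using $\xi+3\sqrt H\xi\le4\beta_0^2$, we get
\[
\E\|\vx-\vq\|^2\ge\|\vx\|^2+\|\vp\|^2-2\ip{\vx}{\vc}-2\ip{\vx}{\vb}-4\beta_0^2 .
\]
Because $\ip{\vp}{\vc}=\|\vc\|^2$, the first three terms sum to $\|\vx-\vc\|^2+\|\vp-\vc\|^2=\frac12\|\vx-\vp\|^2+2d^2$. Because $\vb$ is orthogonal to $\vc$,
\[
\ip{\vx}{\vb}=2\ip{\vo-\vc}{\vb}-\ip{\vp-\vc}{\vb}\le2\beta d+5\beta^2 .
\]
Together these give
\[
\E\|\vx-\vq\|^2\ge\tfrac12\|\vx-\vp\|^2+2(d-\beta)^2-12\beta^2-4\beta_0^2\ge\tfrac12\|\vx-\vp\|^2-16\beta_0^2 ,
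\]
where the last step holds in both cases of~\eqref{eq:choice}. Since $32\beta_0^2\le\delta$, some value of $\vq$ satisfies $\|\vx-\vp\|^2\le2\|\vx-\vq\|^2+\delta$.
\end{proof}

\subsection{The SLICE+ Algorithm}\label{sec:plus}

In a sliding window later arrivals expire later, so Theorem~\ref{thm:slice} already handles one scale. For arbitrary deadlines, we distribute the points among $\mathrm{poly}(1/\delta)$ instances of SLICE. Each instance sees a sequence of groups, called \emph{cells}. Deadlines increase from one cell to the next, and each cell has a small set that guards all of its points.

\textbf{One scale.} Put $\lambda=\delta^2/36$, $K=\lceil1/(4\lambda^2)\rceil$, and $r_k=\lambda\sqrt k$. Then $r_k<\frac12\le r_K$ for $k<K$. A \emph{$k$-witness} is a distribution $\nu$ on at most $k+1$ input points with $\mathrm{Var}(\nu)\ge r_k^2$. Its deadline $e(\nu)$ is the earliest deadline in its support.

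A point $\vq$ is \emph{far} from a $k$-witness $\nu$ if $d=\|\vq-\vc(\nu)\|>r_k+2\lambda$. In that case let $\nu\oplus\vq$ be the mixture that gives weight $\tau=(d^2-r_k^2)/(2d^2)$ to $\vq$ and weight $1-\tau$ to $\nu$. It is a $(k+1)$-witness, since its variance is
\[
(1-\tau)\mathrm{Var}(\nu)+\tau(1-\tau)d^2\ge r_k^2+\frac{(d^2-r_k^2)^2}{4d^2}\ge r_k^2+\frac{(d-r_k)^2}4\ge r_{k+1}^2 .
\]

Each level $k\le K$ keeps the $k$-witness $\nu_k$ with the latest deadline $e_k$ among those offered to it. Initially $e_k=-\infty$. Each level $k<K$ also has consecutively numbered cells, the newest of which is \emph{current}, and two SLICE instances $\mathcal A_{k,0}$ and $\mathcal A_{k,1}$. A cell has a fixed \emph{anchor} and a replaceable \emph{representative}, both of which are $k$-witnesses. Algorithm~\ref{alg:plus} gives the update. Besides the SLICE instances, we store the witnesses $\nu_k$, the anchors of the current cells, and the representative of every cell that has a point stored in a SLICE instance.

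\begin{algorithm}[t]
\caption{SLICE+ at one scale}\label{alg:plus}
\SetKwProg{Proc}{Procedure}{}{}
\Proc{\textup{Offer}$(k,\nu)$}{
  \lIf{$e(\nu)\le e_k$}{\Return}
  $\nu_k\gets\nu$, $e_k\gets e(\nu)$\;
  \lIf{$k=K$}{\Return}
  \uIf{level $k$ has no cell}{start a cell with anchor $\nu$\;}
  \ElseIf{some $\vq$ in the support of $\nu$ is far from the current anchor $\alpha$ of level $k$}{
    Offer$(k+1,\alpha\oplus\vq)$, and start a new cell of level $k$ with anchor $\nu$\;
  }
  make $\nu$ the representative of the current cell of level $k$\;
}
\Proc{\textup{Insert}$(\vp)$}{
  Offer$(0,\text{the point mass at }\vp)$, and set $k\gets\max\{i:e_i\ge e(\vp)\}$\;
  \While{$k<K$ and $\vp$ is far from $\nu_k$}{
    Offer$(k+1,\nu_k\oplus\vp)$, and set $k\gets\max\{i:e_i\ge e(\vp)\}$\;
  }
  \If{$k<K$}{place $\vp$ in the current cell of level $k$, say cell $i$, and give $\vp$ to $\mathcal A_{k,\,i\bmod2}$\;}
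}
\end{algorithm}

\textbf{All scales.} Set $\delta=\eps/32$. For a scale $R=2^i$ with $i\in\mathbb Z$, a copy of Algorithm~\ref{alg:plus} runs on the points divided by $R$. To decide which copies are needed, we keep $\vp_1$, the number $\rho=\max_{s\le t}\|\vp_s-\vp_1\|$, and a \emph{cache} of two points. The first, $\vq_1$, has the latest deadline so far. The second, $\vq_2$, has the latest deadline among the points whose location differs from that of $\vq_1$, if there is such a point. After an arrival, the new cache can be chosen from the old cache and the new point. Scale $R$ starts at the first time $t$ at which
\begin{equation}\label{eq:start}
\vq_2\text{ exists}\quad\text{and}\quad\|\vq_1-\vq_2\|\le R<32\rho .
\end{equation}
It then receives $\vp_t,\vp_{t+1},\ldots$, and it permanently stores the cache of time $t-1$. The output $S_t$ consists of all stored points that are active at time $t$.

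\textbf{Theoretical Analysis.} We first treat one scale and then combine the scales.

\begin{lemma}\label{lm:cells}
Algorithm~\ref{alg:plus} stores $2^{O(1/\sqrt\delta)}$ points and uses $2^{O(1/\sqrt\delta)}m$ words and time per arrival. After each update, every inserted point $\vp$ is guarded by the stored points with deadline at least $e(\vp)$.
\end{lemma}
\begin{proof}
An iteration of the loop in Insert offers a witness with deadline $e(\vp)$ to level $k+1$, so $k$ increases. The resource bounds now follow from $K=O(\delta^{-4})$ and Lemma~\ref{lm:size}.

If the loop ends with $k=K$, then $e_K\ge e(\vp)$ from then on. By~\eqref{eq:var}, the support of $\nu_K$ has a point at distance at least $r_K\ge\frac12$ from any given $\vx$, so it guards $\vp$. Suppose instead that $\vp$ is placed in cell $i$ of level $k<K$. At that moment
\begin{equation}\label{eq:sandwich}
e_{k+1}<e(\vp)\le e_k .
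\end{equation}
Let $\alpha_1,\alpha_2,\ldots$ be the anchors of level $k$. Their deadlines are increasing.

\emph{Points in cells $i+2,i+3,\ldots$ of level $k$ outlive $\vp$.} Starting cell $i+1$ raises $e_k$, so $e(\alpha_{i+1})>e(\vp)$. When cell $i+2$ starts, level $k+1$ is offered $\alpha_{i+1}\oplus\vq$ for some $\vq$ in the support of $\alpha_{i+2}$. This witness has deadline $e(\alpha_{i+1})$. From then on $e_{k+1}>e(\vp)$, and the claim follows from~\eqref{eq:sandwich} applied to the later point.

\emph{The latest representative $\nu'$ of cell $i$ guards $\vp$.} Every representative $\nu$ of this cell either equals $\alpha_i$ or has no support point far from $\alpha_i$. By~\eqref{eq:var},
\[
\|\vc(\nu)-\vc(\alpha_i)\|^2\le(r_k+2\lambda)^2-r_k^2\le4\lambda .
\]
When $\vp$ was placed, it was not far from the representative of that moment. Hence $\|\vp-\vc(\nu')\|\le r_k+2\lambda+4\sqrt\lambda\le r_k+\delta$. For any $\vx$, by~\eqref{eq:var}, some $\vq$ in the support of $\nu'$ satisfies
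\[
\sqrt2\,\|\vx-\vq\|\ge\|\vx-\vc(\nu')\|+r_k\ge\|\vx-\vp\|-\delta .
\]
If $\|\vx-\vp\|\le\frac12$, this implies $2\|\vx-\vq\|^2\ge\|\vx-\vp\|^2-\delta$. Moreover $e(\nu')\ge e(\vp)$, by~\eqref{eq:sandwich} and because $e_k$ never decreases.

If $\mathcal A_{k,\,i\bmod2}$ stores a point of cell $i$, then $\nu'$ is stored and we are done. Otherwise, all points stored by this instance that arrived no earlier than $\vp$ belong to cells $i+2,i+4,\ldots$. They outlive $\vp$, and they guard it by Theorem~\ref{thm:slice}.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<\eps\le1$. For every stream in $\mathbb R^m$ with arbitrary deadlines, and in particular for every sliding window, the output $S_t$ of the deterministic algorithm SLICE+ is a strong $(\sqrt2+\eps)$-coreset of $W_t$ whenever $W_t\neq\emptyset$. The algorithm stores $2^{O(1/\sqrt\eps)}\log\theta$ points. Its space in words and its worst-case time per arrival are $2^{O(1/\sqrt\eps)}m\log\theta$.
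\end{theorem}
\begin{proof}
A scale that has started satisfies $d_{\min}\le R<32d_{\max}$. There are $O(\log\theta)$ such scales, so Lemma~\ref{lm:cells} gives the resource bounds. For correctness it suffices to show that, for every point $\vp$ read so far and every $\vx$, there is a stored point $\vq$ with
\begin{equation}\label{eq:goal}
e(\vq)\ge e(\vp)\qquad\text{and}\qquad\|\vx-\vp\|\le(\sqrt2+\eps)\|\vx-\vq\| .
\end{equation}
If $\vx=\vp$, take $\vq_1$. Otherwise choose a scale $R$ with $R/4\le\|\vx-\vp\|\le R/2$.
\begin{itemize}
\item \textbf{Case 1 (scale $R$ received $\vp$):} Lemma~\ref{lm:cells} gives a stored $\vq$ with $e(\vq)\ge e(\vp)$ and
\[
2\|\vx-\vq\|^2\ge\|\vx-\vp\|^2-\delta R^2\ge(1-\eps/2)\|\vx-\vp\|^2 .
\]
Now~\eqref{eq:goal} follows from $2/(1-\eps/2)\le2+2\eps\le(\sqrt2+\eps)^2$.
\item \textbf{Case 2 (otherwise):} Use the current cache if scale $R$ has not started, and the cache saved by scale $R$ if it has. Either cache dates from a time at which $\vp$ had arrived and~\eqref{eq:start} failed. If $\vp$ and $\vq_1$ have the same location, take $\vq_1$. If not, then $\vq_2$ exists and $e(\vq_1)\ge e(\vq_2)\ge e(\vp)$. When $\|\vq_1-\vq_2\|>R$, one of the two is at distance more than $R/2\ge\|\vx-\vp\|$ from $\vx$. When $R\ge32\rho$, we have $\|\vp-\vq_1\|\le2\rho\le\frac14\|\vx-\vp\|$, and so $\|\vx-\vp\|\le\frac43\|\vx-\vq_1\|$.\qedhere
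\end{itemize}
\end{proof}

\subsection{Generalization to Kernelized MEB}\label{sec:kernel}

The algorithms use the input only through linear combinations and inner products, and no proof depends on $m$. Every vector kept at a scale is a linear combination of the points stored at that scale. For a cap direction this holds because the log that defines it survives as long as the cap is open. We can therefore represent each vector by its $2^{O(1/\sqrt\eps)}$ coefficients and compute inner products with a kernel. Theorem~\ref{thm:main} then holds in any reproducing kernel Hilbert space, with $\theta$ measured in that space and $2^{O(1/\sqrt\eps)}\log\theta$ kernel evaluations per arrival.

\subsection{Discussion}\label{sec:discussion}

Property~\eqref{eq:goal} has three further consequences. All of them hold for arbitrary deadlines, after dividing $\eps$ by a constant where needed.

\textbf{Small output.} At query time, compute a $(1+\eps)$-coreset $S'$ of $S_t$ of size $O(1/\eps)$~\cite{BC08}. The strong coreset property at $\vx=\vc^*(S')$ shows that $S'$ is a $(1+\eps)(\sqrt2+\eps)$-coreset of $W_t$. The reported coreset thus needs only $O(1/\eps)$ points.

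\textbf{Diameter.} Pair each arriving point with every stored point, and give a pair the earlier of its two deadlines. For each range of lengths $[(1+\eps)^i,(1+\eps)^{i+1})$, keep the pair with the latest deadline. This adds $O(\eps^{-1}\log\theta)$ points. Suppose that $\vp$ and a later arrival $\vp'$ realize the diameter of $W_t$. By~\eqref{eq:goal} with $\vx=\vp'$, the arrival of $\vp'$ produced a pair of length at least $\|\vp-\vp'\|/(\sqrt2+\eps)$ that is active at time $t$. So the longest active pair that we keep is within a factor $(1+\eps)(\sqrt2+\eps)$ of the diameter. This improves the ratio $1+\sqrt3+\eps$ of~\cite{BCH25}.

\textbf{Outliers.} We use the peeling idea of Agarwal, Har-Peled, and Yu~\cite{AHY08}. Run $z+1$ copies of SLICE+, and pass a point with its deadline to the next copy at the moment its present copy discards it. Later copies receive their points out of order, which Theorem~\ref{thm:main} permits. The copies store disjoint sets, so a point stored by none of them has $z+1$ different stored points satisfying~\eqref{eq:goal}. For any $\vx$, either the $z+1$ points of $W_t$ farthest from $\vx$ are all stored, or this observation applies to one of them. Consequently, if a ball misses at most $z$ active stored points, then its $(\sqrt2+\eps)$-expansion misses at most $z$ points of $W_t$. The total storage is $(z+1)2^{O(1/\sqrt\eps)}\log\theta$ points.

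\section{Lower Bound}\label{sec:lower}

We now show that the space of SLICE+ is optimal up to the constant in the exponent. The algorithm may keep an arbitrary bit string between arrivals, and its random bits and the current time are free.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ with the following property. Let $0<\eps\le c$, and let $m,\Delta,N\ge4$ be integers with
\[
m\ge C\eps^{-3}\log\log\Delta,\qquad\Delta\ge m^C,\qquad N\ge2^{C/\sqrt\eps}m\log^3\Delta .
\]
Suppose that a one-pass algorithm, after any stream of points from $\{-\Delta,\ldots,\Delta\}^m$, outputs the points of a $(\sqrt2+\eps)$-coreset of the last $N$ points with probability at least $2/3$. Then it uses at least $2^{c/\sqrt\eps}m\log^2\Delta$ bits.
\end{theorem}

Here a point occupies $\Theta(m\log\Delta)$ bits and $\log\theta=O(\log\Delta)$. The bound is therefore the size of $2^{\Omega(1/\sqrt\eps)}\log\theta$ points. The two theorems also match in bits. Every vector and weight kept by SLICE+ is determined by the stored points together with $2^{O(1/\sqrt\eps)}$ indices and time stamps per scale, and $\rho^2$ is an integer. So its state at time $t$ can be encoded in $2^{O(1/\sqrt\eps)}(m\log\Delta+\log t)\log\Delta$ bits.

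\subsection{The Hard Streams}

Notation is local to this section. Let $L=\lfloor1/(10\sqrt\eps)\rfloor$, $\gamma=L^{-2}$, and $a=\frac12L^{-3/2}$. For small $c$ we have $L\ge10$, and
\[
100\eps\le\gamma\le0.01,\qquad La^2=\gamma/4,\qquad2a/\sqrt L=\gamma .
\]
We use $m'=\lfloor(m-1)/2\rfloor$ \emph{geometric} coordinates, $m'$ \emph{label} coordinates, and one more coordinate with unit vector $\vu$. Unspecified coordinates are zero. A \emph{Gaussian vector} is a sample of $\mathcal N(0,I/m')$ in the geometric coordinates.

For each power of two $\sigma\in[\sqrt\Delta,\Delta/2]$, take a complete binary tree of depth $L$. Give every non-root node $v$ an independent Gaussian vector $\vg_v$. Omit the rightmost leaf of each tree, and number the other leaves $1,\ldots,J$ by decreasing $\sigma$ and then from left to right. Thus $J=\Theta(2^L\log\Delta)$.

For leaf $j$, let $\sigma_j$ be its scale and let $P_j$ be the set of the $L$ non-root nodes on its path. Let $A_j$ be the set of right siblings of the nodes in $P_j$, so that $1\le|A_j|\le L$. Define
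\[
\vc_j=a\sum_{v\in P_j}\vg_v,\qquad\vz_j=-|A_j|^{-1/2}\sum_{v\in A_j}\vg_v .
\]
The vector $\vz_j$ is Gaussian. The set $A_j$ is disjoint from $P_1,\ldots,P_j$, and it meets $P_k$ in exactly one node for each later leaf $k$ of the same tree.

Each leaf gets an independent uniform label $\pi_j\in\{1,\ldots,\lfloor\Delta^{1/4}\rfloor\}^{m'}$, which has $b=\Theta(m\log\Delta)$ bits of entropy. Let $M=\lceil200Jb\rceil$. \emph{Cluster $j$} consists of the $M$ points $\sigma_j(\vc_j+\vz_{j,i})$, where the $\vz_{j,i}$ are fresh Gaussian vectors. Each point is rounded to the nearest grid point and carries $\pi_j$ in its label coordinates. The \emph{plain stream} lists clusters $1,\ldots,J$ in order. Its length is $JM\le N-2$ if $C$ is large. The \emph{$j$-planted stream} is the same, except that $\vz_{j,i}$ is replaced by $\vz_j$ for one uniformly random $i$.

Finally, let $\vx$ be $\sigma_j(\vc_j-\vz_j)$ rounded to the grid, and let $R$ be the integer nearest to $\sigma_j\sqrt{2-\gamma/4}$. The \emph{$j$-th suffix} alternates between $\vx^+=\vx+R\vu$ and $\vx^-=\vx-R\vu$ until the window is full and begins with the first point of cluster $j$. It contains both points, and it depends only on $j$ and the vectors $\vg_v$.

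\subsection{Theoretical Analysis}

\begin{lemma}\label{lm:forced}
Consider the $j$-planted stream followed by the $j$-th suffix. With probability at least $0.99$, in every $(\sqrt2+\eps)$-coreset $S$ of the final window, every point farthest from $\vx$ carries the label $\pi_j$.
\end{lemma}
\begin{proof}
Measure lengths in units of $\sigma_j$, and ignore rounding and labels for the moment. The planted point $\vp=\vc_j+\vz_j$ has $\E\|\vx-\vp\|^2=4$. For the other points of cluster $j$ this expectation is $2$. A point $\vq$ of a later cluster of the same tree has
\[
\E\|\vx-\vq\|^2\le2+2La^2-\frac{2a}{\sqrt{|A_j|}}\le2-\frac\gamma2 .
\]
A point $\vq$ of a later tree has $\E\|\vx-\vq\|^2\le\frac54(1+\frac\gamma4)\le2-\frac\gamma2$ as well. In both cases $0\le\E\ip{\vx}{\vq}\le\frac\gamma4+a\le0.02$. Moreover $\E\|\vx\|^2=1+\frac\gamma4$, and every point of clusters $j,\ldots,J$ has expected squared norm at most $1+\frac\gamma4$.

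Each of these $O(JM)$ quantities is the squared norm of a Gaussian vector scaled by $O(1)$, or a difference of two such squared norms. By the chi-squared tail bound, it differs from its mean by more than $\gamma/200$ with probability at most $4e^{-\Omega(\gamma^2m)}$. We have $\log(JM)=O(\eps^{-1/2}+\log m+\log\log\Delta)$. So for large $C$, with probability at least $0.99$, no such deviation occurs. On this event the points under consideration lie within the range of the grid. Rounding and labels then move each of them by at most $2\sqrt m\,\Delta^{-1/4}\le10^{-4}\gamma$. Hence, for the actual points, all the quantities above are within $\gamma/100$ of the stated means, and $|R^2-(2-\frac\gamma4)|\le\gamma/100$.

It follows that cluster $j$ lies outside $B(\vx,R)$, while the rest of the window lies in this ball. It remains to show that $S$ meets cluster $j$. Suppose that it does not.
\begin{itemize}
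\item \textbf{Case 1 ($S$ contains both $\vx^+$ and $\vx^-$):} Then $\MEB(S)=B(\vx,R)$. Its expansion misses $\vp$, because
\[
\frac{\|\vx-\vp\|^2}{R^2}\ge\frac{4-0.01\gamma}{2-0.24\gamma}\ge2+\frac\gamma5>(\sqrt2+\eps)^2 .
\]
\item \textbf{Case 2 (otherwise):} By symmetry, assume that $S$ has no copy of $\vx^-$. We have $2.99\le\|\vx^\pm\|^2\le3.01$ and $\ip{\vx^+}{\vx^-}<0$. Every cluster point $\vq\in S$ has $\|\vq\|^2\le1.01$ and $|\ip{\vq}{\vx^\pm}|\le0.03$. So all points of $S$ are within squared distance $1.37$ of $\vx^+/3$, and $r^*(S)^2\le1.37$. Since $\vc^*(S)$ lies in the convex hull of $S$, we also have $\ip{\vc^*(S)}{\vx^-}\le0.03$, and hence $\|\vc^*(S)-\vx^-\|^2\ge2.9$. As $2.9/1.37>2.1>(\sqrt2+\eps)^2$, the expansion misses $\vx^-$.
\end{itemize}
Both cases contradict the assumption that $S$ is a coreset.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the algorithm use $s$ bits. We show that $s\ge Jb/2$, so we may assume $s\le Jb$. Let $\Gamma$ consist of all the vectors $\vg_v$ and the random bits of the algorithm, and let $\Sigma_j$ be the memory after cluster $j$. \emph{Decoder $j$} is given $(\Sigma_J,\Gamma)$. It continues the algorithm on the $j$-th suffix and returns the label of an output point farthest from $\vx$. By Lemma~\ref{lm:forced}, on the $j$-planted stream it returns $\pi_j$ with probability at least $2/3-0.01$.

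We transfer this to the plain stream. Let $F$ consist of the random bits, all labels, and the vectors $\vg_v$ with $v\in P_1\cup\cdots\cup P_j$. In the plain stream, the vectors $\vz_{j,i}$ are independent of each other and of $F$, so
\[
\sum_{i=1}^MI(\Sigma_j;\vz_{j,i}\mid F)\le s .
\]
Let $i$ be uniform. By Pinsker's inequality and convexity, the law of $(F,\Sigma_j,\vz_{j,i})$ is within total variation distance $\sqrt{s/(2M)}\le0.05$ of the law obtained when the third component is replaced by an independent Gaussian vector. The first law is that of $(F,\Sigma_j,\vz_j)$ for the $j$-planted stream. The second is that of $(F,\Sigma_j,\vz_j)$ for the plain stream. Given this triple, the remaining vectors $\vg_v$ and the noise of the later clusters have the same conditional law in both experiments. The laws of $(\Sigma_J,\Gamma,\pi_j)$ are therefore also within distance $0.05$.

Thus, on the plain stream, each decoder $j$ returns $\pi_j$ with probability at least $0.6$. By Fano's inequality, the entropy of $\pi_j$ given $(\Sigma_J,\Gamma)$ is at most $1+0.4b$. The labels are independent of each other and of $\Gamma$, so
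\[
s\ge I(\Sigma_J;\pi_1,\ldots,\pi_J\mid\Gamma)\ge J(0.6b-1)\ge Jb/2=\Omega(2^Lm\log^2\Delta).
\]
This is at least $2^{c/\sqrt\eps}m\log^2\Delta$ when $c$ is small enough.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In high dimensions and for long windows, a $(\sqrt2+\eps)$-coreset for MEB costs $2^{\Theta(1/\sqrt\eps)}\log\theta$ points. The same amount suffices when points expire in any order, and it also supports farthest-neighbor queries, diameter, and kernels. The constants in our two exponents are far apart, and narrowing that gap would be a first step toward a usable implementation. We also leave open whether enclosing balls of ratio $2/\sqrt e+\eps$ can be maintained within the same space.

\begin{thebibliography}{99}
\small
\bibitem{AHY08} P.~K. Agarwal, S.~Har-Peled, and H.~Yu. Robust shape fitting via peeling and grating coresets. \emph{Discrete Comput. Geom.}, 39:38--58, 2008.
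\bibitem{AS15} P.~K. Agarwal and R.~Sharathkumar. Streaming algorithms for extent problems in high dimensions. \emph{Algorithmica}, 72(1):83--98, 2015.
\bibitem{BC08} M.~B\u{a}doiu and K.~L. Clarkson. Optimal core-sets for balls. \emph{Comput. Geom.}, 40(1):14--22, 2008.
\bibitem{BCH25} L.~Blank, S.~Cabello, M.~Hajiaghayi, R.~Krauthgamer, S.~Mahabadi, A.~Nusser, J.~M. Phillips, and J.~Sauer. The expiration streaming model: Diameter, $k$-center, counting, sampling, and friends. arXiv:2509.07587, 2025.
\bibitem{BO07} V.~Braverman and R.~Ostrovsky. Smooth histograms for sliding windows. In \emph{FOCS}, 2007.
\bibitem{Cla10} K.~L. Clarkson. Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. \emph{ACM Trans. Algorithms}, 6(4), 2010.
\bibitem{CSS16} V.~Cohen-Addad, C.~Schwiegelshohn, and C.~Sohler. Diameter and $k$-center in sliding windows. In \emph{ICALP}, 2016.
\bibitem{DGIM02} M.~Datar, A.~Gionis, P.~Indyk, and R.~Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM J. Comput.}, 31(6):1794--1813, 2002.
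\bibitem{Dru13} A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Trans. Comput. Theory}, 5(3), 2013.
\bibitem{GHM26} J.~Giliberti, M.~Hajiaghayi, and M.~Monemizadeh. Minimum enclosing balls in high dimensions: Optimal approximation across models. arXiv:2612.12054, 2026.
\bibitem{HMV25} M.~M. Halld\'orsson, N.~Matsakis, and P.~Vesel\'y. Streaming diameter of high-dimensional points. arXiv:2505.16720, 2025.
\bibitem{Kim20} S.-S. Kim. Computing Euclidean $k$-center over sliding windows. arXiv:2001.01035, 2020.
\bibitem{QV19} M.~Qiao and G.~Valiant. A theory of selective prediction. In \emph{COLT}, 2019. arXiv:1902.04256.
\bibitem{Ste93} E.~M. Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.
\bibitem{TKC05} I.~W. Tsang, J.~T. Kwok, and P.-M. Cheung. Core vector machines: Fast SVM training on very large data sets. \emph{J. Mach. Learn. Res.}, 6:363--392, 2005.
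\bibitem{WLT19} Y.~Wang, Y.~Li, and K.-L. Tan. Coresets for minimum enclosing balls over sliding windows. In \emph{KDD}, pages 314--323, 2019. arXiv:1905.03718.
\end{thebibliography}

\end{document}
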